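# A Pigeonhole Proof of Robust Learning Equilibrium in Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that the MaxBid algorithms form a robust learning equilibrium in repeated first-price auctions, including under system failures.

## 1 INTRODUCTION

Work on learning in games usually asks where a given adaptive procedure leads (Fudenberg & Levine (1998)). For repeated first-price auctions with fixed valuations, this question has been studied for belief-based learning (Hon-Snir, Monderer, & Sela (1998)) and for mean-based algorithms (Deng, Hu, Lin, & Zheng (2022)). A *learning equilibrium* (Brafman & Tennenholtz (2004)) makes a different demand: no agent should gain by abandoning the procedure, whichever game is being played.

Ashlagi, Monderer, & Tennenholtz (2006), henceforth AMT, require in addition that this property survive a finite period of mistakes and false signals. Their main result is that their MaxBid algorithm meets this requirement (their Theorem 3.3 for mistakes, and their Theorem 3.9 with false signals as well).

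Theirs is the only earlier proof we know of. It traces the play when everybody complies, sketches a bound on a deviator's gain by following the rivals' rising bids, and sums that bound over blocks of increasing length. It then identifies the play after mistakes with the play without them. The proof for false signals is omitted.

Our proof does not follow the bids as they rise. It rests on two facts:

- By the pigeonhole principle, almost every stage repeats a bid profile that the players still remember.
- At such a stage, a MaxBid player who is not the sole winner submits the highest bid her algorithm allows.

These facts do not depend on how the play began, so one argument covers deviations, mistakes and false signals. The model and the algorithm are AMT's. So is the idea that a remembered bid can be exploited only a bounded number of times in a block of stages. We use none of their results, and we do not need their monotonicity assumptions on the memory length.

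One caveat concerns the statement. The formula printed for MaxBid contains a slip: read literally, it contradicts AMT's examples and makes the theorem false. We explain this in Section 3, and our proof covers both natural corrections.

## 2 ROBUSTNESS IN REPEATED GAMES

### 2.1 Learning Equilibrium

A state is chosen once, and each player receives some initial information about it. The one-stage game determined by the state is then played at stages $t=1,2,\ldots$. After each stage, a monitoring device sends each player a signal that depends on the play so far. A strategy chooses an action as a function of the player's initial information, past signals and own past actions. A stream of payoffs $r_1,r_2,\ldots$ gives the *total payoff*

$$\liminf_{H\to\infty}\frac1H\sum_{t=1}^H r_t .$$

A strategy profile is a *learning equilibrium* if there is no state at which a player can raise her total payoff by a unilateral deviation.

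### 2.2 Mistakes and System Failures

Let $\langle g_i,f_i\rangle_T$ be the strategy that applies $g_i$ up to stage $T$, and afterwards applies $f_i$ to the actual history. A profile $f$ is a *robust learning equilibrium* if $(\langle g_i,f_i\rangle_T)_i$ is a learning equilibrium for all $g$ and $T$.

Let $F$ consist of all profiles of monitoring devices that agree with the correct ones from some stage on. Before that stage the signals are arbitrary, and may differ between players. A profile is an *$F$-robust learning equilibrium* if it is a robust learning equilibrium under every member of $F$. The correct devices belong to $F$, so $F$-robustness implies robustness.

## 3 ROBUSTNESS IN AUCTIONS

There are $n\ge2$ bidders, and valuations and bids lie in $V=\{1,\ldots,m\}$. The state is $v\in V^n$, and player $i$ initially knows only $v_i$. For a bid profile $x$, write $M(x)$ for the highest bid and $N(x)$ for the set of players who submit it. The stage payoff is

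$$u_i(x)=\begin{cases}(v_i-x_i)/|N(x)| & i\in N(x),\\ 0&\text{otherwise.}\end{cases}$$

Player $i$ is the *sole winner* if $N(x)=\{i\}$. The profile played at stage $t$ is $x(t)$, and the correct signal after that stage is $(M(x(t)),|N(x(t))|)$.

The MaxBid algorithm $f_\phi$, defined below, depends on integer memory lengths $1\le\phi(t)\le t-1$, $t\ge2$. We prove two theorems. The first contains AMT's Theorem 3.2, and the second contains their Theorems 3.3 and 3.9.

**Theorem 3.1** *The profile $(f_\phi,\ldots,f_\phi)$ is a learning equilibrium whenever $\phi(t)\to\infty$.*

**Theorem 3.2** *The profile $(f_\phi,\ldots,f_\phi)$ is an $F$-robust learning equilibrium whenever $\phi(t)\to\infty$ and $t-\phi(t)\to\infty$.*

**The MaxBid Algorithm:**

The *cap* of player $i$ is $c_i=\max(v_i-1,1)$. The *window* at stage $t$ is $W(t)=\{t-\phi(t),\ldots,t-1\}$.

Player $i$ *sees the rival bid $b$* at stage $s$ if her signal is $(b,k)$ with $x_i(s)<b$ or $k>1$. When the signal is correct, this happens exactly if $b=M(x(s))$ and she is not the sole winner. In that case another player did bid $b$.

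Let $\mathcal M_i(t)$ be the largest rival bid she saw in $W(t)$, or $1$ if she saw none. She bids $x_i(1)=1$, and for $t\ge2$,

$$x_i(t)=\begin{cases}\min(\mathcal M_i(t)+1,\;c_i)&\mathcal M_i(t)>1,\\[2pt] \min(\max(x_i(t-1)-1,\,2),\;c_i)&\mathcal M_i(t)=1.\end{cases}\tag{1}$$

We use only the following properties, which can be read off from (1).

**Observation 3.3** *If player $i$ uses MaxBid at stage $t\ge2$, then:*

*(i) $x_i(t)\le c_i$.*

*(ii) If she saw the rival bid $b$ in $W(t)$, then $x_i(t)\ge\min(b+1,c_i)$.*

*(iii) $x_i(t)\le\max(\mathcal M_i(t)+1,\;x_i(t-1)-1)$.*

**The printed formula.** AMT print $1$ where the second line of (1) has $2$. With that constant, compliant players bid 1 forever. This is not an equilibrium: at $v=(7,1)$ player 1 earns 3, and would earn 5 by bidding 2. In their Examples 3.5 and 3.6 a tie at 1 is followed by a bid of 2, and rule (1) generates exactly the bids listed in their Example 3.6.

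The other natural correction keeps the printed constant and applies the first line of (1) whenever some rival bid was seen. That rule also satisfies Observation 3.3, so the proofs below apply to it unchanged.

**Example 3.4** *Let $v=(7,5)$ and $\phi(t)=\lfloor t/2\rfloor$. MaxBid generates:*

*Player 1: 1, 2, 3, 4, 5, 5, 5, 5, 4, 5, …*

*Player 2: 1, 2, 3, 4, 4, 4, 4, 4, 4, 4, …*

*Player 1 lowers her bid each time the last tie leaves her window. Hence $(4,4)$ is played at stages $4,9,19,\ldots$. If both players mistakenly bid 1 at stage 2, it is played at stages $5,11,23,\ldots$ instead.*

Thus the play need not become constant, contrary to AMT's Theorem 3.1 and Corollary 3.8. Nor need the play after a mistake rejoin the original play. Our proof requires neither property.

We begin with the two facts from the introduction. Call a stage $t\ge2$ a *repetition* if $x(t)=x(s)$ for some $s\in W(t)$.

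**Claim 1:** If $\phi(t)\to\infty$, then in every play the stages that are not repetitions have density zero.

*Proof:* Fix $L$, and consider any $L$ consecutive stages late enough that $\phi\ge L$ on them. If two of them have the same bid profile, the later one is a repetition. So at most $m^n$ of them are not repetitions. The upper density is therefore at most $m^n/L$, and $L$ is arbitrary. $\square$

**Claim 2:** Suppose player $j$ uses MaxBid at a repetition $t$, and her signals in $W(t)$ were correct. If she is not the sole winner at $t$, then $x_j(t)=c_j$.

*Proof:* Let $b=M(x(t))$. The profile $x(t)$ also occurred in $W(t)$, and she saw the rival bid $b$ then. By (ii) and (i),

$$\min(b+1,c_j)\le x_j(t)\le\min(b,c_j).$$

The left-hand side cannot be $b+1$, so it is $c_j$, and $x_j(t)=c_j$. $\square$

**Proof of Theorem 3.2:** Fix a state $v$, devices in $F$, a profile $g$ and a time $T$. Say that player $j$ *complies* if she uses $\langle g_j,f_\phi\rangle_T$. Since $t-\phi(t)\to\infty$, there is a $t_0$ such that for all $t\ge t_0$, the window $W(t)$ lies after stage $T$ and carries only correct signals.

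Let

$$\pi_i=\max_{b\in V}u_i(b,c_{-i})\ge0$$

be the best payoff of player $i$ against her rivals' caps. We show that when the others comply, she cannot get more than $\pi_i$, and that she gets $\pi_i$ by complying.

*No strategy yields more than $\pi_i$.* Let $i$ use any strategy, and let $t\ge t_0$ be a repetition. If some rival is the sole winner, then $i$ gets 0. Otherwise all her rivals bid their caps, by Claim 2. In both cases she gets at most $\pi_i$. Stage payoffs are bounded, so by Claim 1 her total payoff is at most $\pi_i$.

*Complying yields $\pi_i$.* Put

$$d_i=\max_{j\ne i}c_j,\qquad e_i=\min(c_i,\,d_i+1).$$

The bid $e_i$ is a best reply to $c_{-i}$:

- If $v_i\ge d_i+2$, then $e_i=d_i+1$ is the cheapest bid that wins alone. It earns $v_i-d_i-1\ge(v_i-d_i)/2>0$, which is at least what a tie earns.
- If $v_i\le d_i+1$, a bid $b$ can earn a positive amount only if $d_i\le b\le v_i-1$, which forces $b=d_i=v_i-1=e_i$. Also, $e_i\le v_i$ never earns a negative amount.

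Now let everybody comply. For $t\ge t_0$, (i) gives $\mathcal M_i(t)\le d_i$, so (iii) gives

$$x_i(t)\le\max(d_i+1,\;x_i(t-1)-1).$$

Bids are at most $m$, so this and (i) imply that $x_i(t)\le e_i$ for all $t\ge t_0+m$.

If such a $t$ is a repetition, Claim 2 gives the reverse inequality. Indeed, either $i$ bids $c_i$, or she is the sole winner over rivals who bid their caps, and then she bids at least $d_i+1$. Hence $x_i(t)=e_i$.

Her rivals bid at most their caps and $e_i\le v_i$, so she earns at least $u_i(e_i,c_{-i})=\pi_i$ at this stage. By Claim 1 her total payoff is at least $\pi_i$. $\square$

**Proof of Theorem 3.1:** The assumption $t-\phi(t)\to\infty$ served only to move the window past the mistakes and false signals. When there are none, the same proof works with $t_0=2$. $\square$

The proof also provides a substitute for convergence in finite time, namely time-average convergence in the sense of Deng et al. (2022).

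**Corollary 3.5** *In the setting of either theorem, if everybody complies then $e=(e_1,\ldots,e_n)$ is played on a set of stages of density one. This profile is an equilibrium of the one-stage auction.*

*Proof:* We showed that $x(t)=e$ at all sufficiently late repetitions, so Claim 1 gives the first assertion. If $e=c$, every player is best replying. Otherwise some player $k$ has $e_k=d_k+1<c_k$. Then $e_{-k}=c_{-k}$, so $k$ is best replying. Every other player $j$ earns 0, and cannot earn more because $v_j\le c_j+1\le e_k$. $\square$

## 4 EFFICIENCY

The same argument bounds the gain from a deviation over a finite horizon. Claim 2 uses only that the two stages have the same winning bid, and have either the same sole winner or none. If repetitions are defined in this weaker way, the count $m^n$ in Claim 1 becomes $m(n+1)$, and the rest of the proof is unchanged.

Given $L$, choose $t_1\ge t_0+m$ such that $\phi(t)\ge L$ for all $t\ge t_1$. In any play, all but at most $t_1+m(n+1)\lceil H/L\rceil$ of the first $H$ stages are repetitions occurring at or after $t_1$. At these stages a lone deviator $i$ earns at most $\pi_i$, and under full compliance she earns at least $\pi_i$. All her stage payoffs, as well as $\pi_i$, lie in $[v_i-m,\,v_i-1]$. A deviation therefore raises her average payoff over the first $H$ stages by at most

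$$\frac{m-1}{H}\Bigl(t_1+m(n+1)\Bigl\lceil \frac HL\Bigr\rceil\Bigr).$$
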